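# Exact rates for Mondrian Forests on low-dimensional data: the cost of the ambient dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mourtada, Gaïffas and Scornet [1] proved that Mondrian Forests estimate Lipschitz functions on $[0,1]^d$ at the minimax rate $n^{-2/(d+2)}$. We determine how far their bounds can be improved when the features lie on a set of intrinsic dimension $s\ll d$. First, we show that the worst-case expected number of occupied leaves of a tree with lifetime $\lambda$ has order $\lambda^s d^{s/2+\gamma}$, where $\gamma=\sum_{i\ge1}(1/2-i/s)_+\approx s/8$, with an extra factor $\log d$ exactly when $s$ is an even integer. Second, we compute the worst-case quadratic risk, up to constants, simultaneously in the sample size, the ambient dimension, the lifetime and the number of trees. No tuning removes the factor $d^{s/2}$ from the variance. The remaining factor is removed by averaging, and it equals the number of trees needed to do so.

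## 1 Introduction

Random Forests are often applied to data with many features but few degrees of freedom. Among the variants that can be analyzed precisely is the *Mondrian Forest* [3], an online algorithm whose trees are drawn from the Mondrian process [4] and stopped at a lifetime $\lambda$. It is shown in [1] that this algorithm is consistent if $\lambda\to\infty$ and $\lambda^d/n\to0$, and that it attains the minimax rate for Lipschitz functions. Both results rest on two estimates: a cell has mean squared diameter $O(d/\lambda^2)$, and a tree has at most $(e(\lambda+1))^d$ splits on average.

These guarantees say little when $d$ is large, and one would like to replace $d$ by the dimension $s$ of the support. The covering argument behind Lemma 2 of [1] gives a first answer. A set of diameter $1/(\lambda d)$ meets at most $e$ leaves on average, so the support meets $O(\lambda^sd^s)$ leaves. This yields the right power of $n$, at the cost of multiplying the required sample size by $d^s$.

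In this paper, we find the true cost. For one tree it is about $d^{5s/8}$ (Theorem 1, Section 4). For a large forest it is $d^{s/2}$. Theorem 2 (Section 5) gives matching upper and lower bounds for every number of trees and every sample size.

In particular, averaging reduces the worst-case variance by a power of $d$ as soon as $s>2$. This effect is not visible in [1, 2], where the variance of the forest is bounded by that of one tree.

**Related work.** The exact law of a Mondrian cell, which we use throughout, was obtained in [2], along with the expected number $(1+\lambda)^d$ of leaves. The closest earlier result is due to O'Reilly and Tran [5]. For a family of forests that includes Mondrian Forests, they obtain rates in the intrinsic dimension for supports contained in a linear subspace, and they point out that the ambient dimension remains in their constants. Counting cells through their intensity measure, as we do, also follows [5].

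Adaptation to intrinsic dimension has been studied for dyadic trees [6] and random projection trees [7, 8], and [7] gives an example on which axis-parallel splits behave badly. Guha [9] observes that the doubling dimension does not control the summed coordinate widths that drive random cut forests. Genuer [10] proved that averaging reduces the variance of a one-dimensional purely random forest by a constant factor. The harm done by small Mondrian cells, and its mitigation by several trees, appear in work on inference [11] and on covariate shift [12]. To our knowledge, none of these works determines the dependence on $d$. Our upper bounds borrow two standard devices from the theory of stochastic processes [13]: chaining, and grouping the coordinates of an increment by size.

## 2 Setting and notation

**Distributions.** Fix real numbers $s>0$ and $M\ge1$, and let $\|\cdot\|$ be the Euclidean norm. Let $\mathcal S_d$ be the family of compact sets $S\subset[0,1]^d$ of diameter at most $1$ with the following property:

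> For $0<r\le R$, every subset of $S$ of diameter at most $R$ is a union of at most $M(R/r)^s$ sets of diameter at most $r$.

This is the usual condition defining the Assouad dimension. Let $\mathcal P_d$ be the set of laws $P$ of $(X,Y)\in[0,1]^d\times\{0,1\}$ such that the law $\mu$ of $X$ is carried by some $S\in\mathcal S_d$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$ is $1$-Lipschitz. We observe $n$ independent copies $(X_i,Y_i)$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend **only on $s$ and $M$**. We assume $M\ge M_0(s)$ and $d\ge d_0(s)$, which leaves room for our constructions. We write
$$\Lambda=\lambda\sqrt d .$$

**Trees and forests.** In a Mondrian tree on $[0,1]^d$, each cell is split at a rate equal to the sum of its side lengths. The side is chosen proportionally to its length, the threshold is uniform, and the process stops at time $\lambda$. We denote by $A(x)$ the leaf containing $x$, and by $L_\lambda(T)$ the number of leaves that meet a finite set $T$.

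A tree predicts the mean label in $A(x)$, or $0$ if that leaf is empty. The forest estimate $\hat\eta$ is the average of $K$ independent trees, and its risk is
$$R_{n,\lambda,K}(P)=\mathbb E(\hat\eta(X)-\eta(X))^2 .$$
With $\lambda=\lambda_n$, this is the estimate of Theorem 2 in [1], produced at time $n$ by the online algorithm.

**The function $\Gamma$.** Let $J=\lfloor s/2\rfloor$. For $u,U>0$, define
$$\psi_j(u)=u^{-1/2}\prod_{i=0}^{j}\Big(\frac{d^i}{u}\Big)^{1/s},\qquad \psi=\min(1,\psi_0,\dots,\psi_J),\qquad \Gamma(U)=\int_0^U\psi(u)\,du .$$
The function $\psi$ is nonincreasing and satisfies $\psi(2u)\asymp\psi(u)$. It equals $1$ on $(0,1]$, equals $\psi_{j-1}$ on $[d^{j-1},d^j]$ for $1\le j\le J$, and equals $\psi_J$ beyond $d^J$.

On $[d^{j-1},d^j]$, the product $u\psi(u)$ is proportional to $u^{1/2-j/s}$. Beyond $d^J$, it is proportional to a negative power of $u$. Integrating gives
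$$\Gamma_\infty:=\Gamma(\infty)\asymp\Gamma(d^J)\asymp
\begin{cases}d^{\gamma}\log d&\text{if $s$ is an even integer,}\\ d^\gamma&\text{otherwise,}\end{cases}
\qquad \gamma=\sum_{i=1}^J\Big(\frac12-\frac is\Big).\tag{1}$$
For even integers $\gamma=(s-2)/8$, and for odd integers $\gamma=(s-1)^2/(8s)$.

## 3 Redundant features create many small leaves

A segment of length $1/\Lambda$ parallel to the main diagonal is cut with constant probability. One therefore expects about $\Lambda^s$ occupied leaves for a flat support placed diagonally. The following example shows that a bent support can occupy many more.

**Proposition 1.** *Let $s$ be an integer and $\lambda\ge1$. There is a map $\Phi:[0,1]^s\to[0,1]^d$, with bi-Lipschitz distortion at most $\sqrt s$ and image in $\mathcal S_d$, with the following property. If $\mu$ is the image of the uniform law under $\Phi$, the expected number of leaves of positive $\mu$-mass is $\gtrsim\Lambda^sd^\gamma$.*

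The proof is in Appendix C, and its idea explains the exponent. We divide a cube of side $1/\Lambda$ into about $d$ subcubes, divide each of these again, and so on. Generation $i$ receives a one-hot encoding of the position of the subcube, of height about $d^{-i/s}/\Lambda$. A split on the active feature has probability about $d^{-1/2-i/s}$, and it divides the mass of the cell by about $d$. Generation $i$ thus multiplies the number of leaves by $d^{1/2-i/s}$, which is a gain as long as $i<s/2$.

## 4 Number and size of the occupied cells

Our first theorem shows that no support does worse than Proposition 1, apart from a logarithm when $s$ is even. It also covers every sample size.

**Theorem 1.** *For all $\lambda\ge1$ and $n\ge1$,*
$$\sup_{S\in\mathcal S_d}\ \sup_{T\subset S,\ |T|\le n}\mathbb E\,L_\lambda(T)\ \asymp\ \Lambda^s\,\Gamma(n/\Lambda^s).$$

The proof is in Appendix D. For large $n$, the order is $\Lambda^s\Gamma_\infty$. The coefficient of $\lambda^s$ compares with the covering bound as follows.

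| $s$ | $1$ | $2$ | $3$ | $4$ | $10$ |
|---|---|---|---|---|---|
| Covering bound | $d$ | $d^2$ | $d^3$ | $d^4$ | $d^{10}$ |
| Exact order | $d^{1/2}$ | $d\log d$ | $d^{5/3}$ | $d^{9/4}\log d$ | $d^6\log d$ |

Theorem 1 governs the variance of one tree. Two further properties are needed for the risk of a forest. The first removes the factor $d$ from the diameter bound of [1], once the cell is intersected with the support.

**Lemma 1 (Radius within the support).** *For $S\in\mathcal S_d$, $x\in S$ and $\lambda>0$,*
$$\mathbb E\sup_{x'\in A(x)\cap S}\|x'-x\|^2\lesssim\lambda^{-2}.$$

The second controls the covariance between two independent trees.

**Lemma 2 (Mass of a cell).** *If $\mu$ is carried by $S\in\mathcal S_d$ and $\lambda\ge1$, then*
$$\int\Big(\mathbb E\big[\mu(A(x))^{-1/2}\big]\Big)^2\mu(dx)\lesssim\Lambda^s .$$

These lemmas are proved in Appendices A and B.

*Remark 1.* Moving the square inside the expectation in Lemma 2 gives the expected number of leaves of positive mass, which can be of order $\Lambda^s\Gamma_\infty$. The gap between trees and forests is the gap in this application of Jensen's inequality.

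## 5 Exact rates over the class of Lipschitz functions

For $\lambda\ge1$, set
$$V(\lambda)=\min\Big\{1,\ \frac{\Lambda^s}{n}\Big(1+\frac{\Gamma(n/\Lambda^s)}{K}\Big)\Big\}.$$
This function is continuous and nondecreasing, because $\Gamma(U)/U$ is nonincreasing.

**Theorem 2.** *For all $n,K\ge1$ and $\lambda\ge1$,*
$$\sup_{P\in\mathcal P_d}R_{n,\lambda,K}(P)\asymp\lambda^{-2}+V(\lambda).$$
*Moreover, for each $\lambda_0\ge1$ there is one law $P\in\mathcal P_d$, with $\eta(x)=x_1$, such that for all $n$ and $K$,*
$$R_{n,\lambda,K}(P)\gtrsim\begin{cases}\lambda_0^{-2}&\text{if }0<\lambda\le\lambda_0,\\ V(\lambda_0)&\text{if }\lambda\ge\lambda_0 .\end{cases}\tag{2}$$

Since $\Gamma(U)\le2\sqrt U$, we obtain a necessary and sufficient counterpart of the consistency condition of [1]. Let $d$, $K$ and $\lambda$ vary arbitrarily with $n$. Then the worst-case risk tends to zero if and only if
$$\lambda\to\infty\qquad\text{and}\qquad(\lambda\sqrt d)^s/n\to0 .$$

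We now optimize the lifetime.

**Theorem 3.** *For all $n,K\ge1$,*
$$\inf_{\lambda>0}\sup_{P\in\mathcal P_d}R_{n,\lambda,K}(P)\asymp\sup_{P\in\mathcal P_d}\inf_{\lambda>0}R_{n,\lambda,K}(P).$$
*If $n\ge d^{s(s+4)/4}$, both quantities have order*
$$\bigg[\frac{d^{s/2}}{n}\Big(1+\frac{\Gamma_\infty}{K}\Big)\bigg]^{2/(s+2)} .$$

Theorems 2 and 3 are proved in Appendix E. The loss due to the ambient dimension persists even if the lifetime is chosen with full knowledge of $P$. In the stated range of $n$, multiplying the number of trees has the same effect, up to constants, as multiplying the sample size, until $K$ reaches $\Gamma_\infty$. Thus $K\gtrsim\Gamma_\infty$ is necessary and sufficient to match the best forest. A bounded number of trees suffices for all $d$ exactly when $s<2$.

## 6 Conclusion and future work

On $s$-dimensional data, the exponent $d$ in the bounds of [1] can be replaced by $s$. The bias then carries no dependence on $d$, while the variance carries a factor $d^{s/2}(1+\Gamma_\infty/K)$ that cannot be improved for large samples.

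These are worst-case statements, and the hard supports are rough at scales that depend on $\lambda$ and $d$. It would be interesting to know how $\Gamma$ changes under a curvature bound. We have also not tracked the constants in $s$, and our lower bounds do not cover lifetimes selected from the sample.

---

# Appendices

## A Proof of Lemma 1: radius within the support

All the proofs use the following published result.

**Fact 1** ([2, Proposition 1]). *For $x\in[0,1]^d$, the closure of $A(x)$ is distributed as*
$$[0,1]^d\cap\prod_{c=1}^d\,[x_c-E_c^-/\lambda,\ x_c+E_c^+/\lambda],$$
*where the $E_c^\pm$ are independent standard exponential variables.*

All data lie in the cube, and a split almost surely carries no mass. We may therefore replace $A(x)$ by the untruncated closed box. Its law is the restriction to $\{A\ni x\}$ of the measure
$$\nu(dA)=\prod_{c=1}^d\lambda^2e^{-\lambda(b_c-a_c)}\,da_c\,db_c,\qquad A=\prod_c[a_c,b_c],\quad a_c<b_c .$$
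By Fubini's theorem, $\mu(A(X))>0$ almost surely.

Given $z\in\mathbb R^d$, let $y_c(A)=\operatorname{dist}(z_c,[a_c,b_c])$. In one coordinate, the intervals containing $z_c$ have mass $1$. For the others, integrating out the far endpoint leaves $\lambda\,dy$ on each side of $z_c$. Hence
$$\text{the image of $\nu$ under $(y_c)_{c\le d}$ is }(\delta_0+2\lambda\,dy)^{\otimes d},\qquad\text{and}\qquad x\in A\ \Rightarrow\ y_c(A)\le|x_c-z_c| .\tag{3}$$

*Proof of Lemma 1.* Let $R\ge1/\lambda$ and $t_m=Rm^{-3/4}/4$. Suppose that $x'\in S$ and $R<\|x'-x\|\le2R$. Since $\sum_{m\ge1}(2t_m)^2<R^2$, there is an $m$ such that $m$ coordinates of $x'-x$ have absolute value at least $2t_m$.

For each $m$, cover $\{x'\in S:\|x'-x\|\le 2R\}$ by at most $M(16m^{3/4})^s$ sets of diameter at most $t_m$. Suppose one of these sets contains a point with $m$ coordinates as above. Then all its points differ from $x$ by at least $t_m$ in these coordinates, with the same signs. By Fact 1, $A(x)$ meets this set with probability at most $e^{-\lambda mt_m}$. Consequently
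$$\mathbb P\big(\exists x'\in A(x)\cap S:\ R<\|x'-x\|\le2R\big)\lesssim\sum_{m\ge1}m^{3s/4}e^{-\lambda Rm^{1/4}/4}\lesssim e^{-\lambda R/8}.$$
Multiply by $4R^2$ and sum over $R=2^j/\lambda$, $j\ge0$. Distances at most $1/\lambda$ contribute at most $\lambda^{-2}$. ∎

## B Proof of Lemma 2: mass of a cell

Partition $S$ into at most $M\Lambda^s$ Borel sets of diameter at most $1/\Lambda$. It suffices to show that each piece $S'$ contributes $O(1)$. We will construct a function $g\ge0$ on boxes such that
$$\int g\,d\nu\lesssim1\qquad\text{and}\qquad\sup_{x\in S'}\mathbb E\big[1/g(A(x))\big]\lesssim1.\tag{4}$$
The Cauchy–Schwarz inequality and Fubini's theorem then give
$$\int_{S'}\big(\mathbb E\,\mu(A(x))^{-1/2}\big)^2\mu(dx)\lesssim\int_{S'}\mathbb E\frac{g(A(x))}{\mu(A(x))}\,\mu(dx)=\int_{\mu(A)>0}g(A)\frac{\mu(A\cap S')}{\mu(A)}\,\nu(dA)\lesssim1 .$$

Fix $z\in S'$ and put $z_0(x)=z$. For $\ell\ge1$, choose a map $z_\ell:S'\to S'$ with at most $M2^{s\ell}$ values and with $\|z_\ell(x)-x\|\le2^{-\ell}/\Lambda$. Define
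$$v_{\ell,c}(x)=\ell(\ell+1)\,|z_\ell(x)_c-z_{\ell-1}(x)_c|,\qquad \bar v_{\ell,c}=\max_{x\in S'}v_{\ell,c}(x).$$
Then $\Lambda\|v_\ell(x)\|\le3\ell(\ell+1)2^{-\ell}$. Because $\sum_\ell 1/(\ell(\ell+1))=1$, we also have $|x_c-z_c|\le\max_\ell v_{\ell,c}(x)$. Finally, $v_\ell$ takes at most $M^24^{s\ell}$ values and $\lambda\|v_\ell\|_1\le\Lambda\|v_\ell\|$, so that
$$\log\Big(1+\lambda\sum_c\bar v_{\ell,c}\Big)\lesssim\ell .$$

Let $g(A)=\prod_cg_c(y_c(A))$, where $g_c(0)=1$ and
$$g_c(y)=\frac1{1+\lambda d\,y}\sum_{\ell\ge1}\ell^{-3}\,\mathbf 1\{y\le\bar v_{\ell,c}\}\qquad(y>0).$$
By (3) and the concavity of the logarithm,
$$\log\int g\,d\nu\le2\lambda\sum_c\int_0^\infty g_c=2\sum_\ell\ell^{-3}\,\frac1d\sum_c\log(1+\lambda d\,\bar v_{\ell,c})\lesssim\sum_\ell\ell^{-2}.$$
By (3) again, for $x\in S'$,
$$\log\mathbb E\frac1{g(A(x))}\le2\lambda\sum_c\int_0^{|x_c-z_c|}\frac{1}{g_c}\le\sum_\ell\ell^3\big(2\Lambda\|v_\ell(x)\|+\Lambda^2\|v_\ell(x)\|^2\big)\lesssim1 .$$
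Here we used $1/g_c(y)\le\ell^3(1+\lambda d\,y)$ on $(0,v_{\ell,c}(x)]$. This proves (4). ∎

## C Proof of Proposition 1: a bent cube with many leaves

Let $m=\lfloor d/(2s)\rfloor$ and $b=\lfloor m^{1/s}\rfloor$. For $0\le i\le J$, consider the nested grids of $[0,1]^s$ with mesh $\delta_i=b^{-i}/\lceil\Lambda\rceil$. Let $Q_i(t)$ be the cube of grid $i$ containing $t$, and let $\rho_i(t)$ be the distance from $t$ to its boundary. For $i\ge1$, let $p_i(t)\in\{1,\dots,b^s\}$ be the position of $Q_i(t)$ within $Q_{i-1}(t)$. With $(e_p)$ the standard basis of $\mathbb R^{b^s}$, define
$$\Phi(t)=\frac1s\Big(\underbrace{t/\sqrt m,\ \dots,\ t/\sqrt m}_{m\text{ copies}},\ \rho_1(t)e_{p_1(t)},\ \dots,\ \rho_J(t)e_{p_J(t)}\Big),$$
padded with zeros to dimension $d$.

Each map $\rho_ie_{p_i}$ is $1$-Lipschitz, since $\rho_i(t)+\rho_i(t')\le\|t-t'\|$ when $t,t'$ lie in different cubes. Hence
$$\|t-t'\|\le s\,\|\Phi(t)-\Phi(t')\|\le\sqrt{1+J}\,\|t-t'\| .$$
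As $1+J\le s$, the distortion is at most $\sqrt s$ and the image belongs to $\mathcal S_d$.

By a union bound, the points $t$ with $\rho_i(t)\ge\delta_i/(4s(J+1))$ for all $i$ have measure at least $1/2$. Fix such a $t$, and consider the following independent events for $A=A(\Phi(t))$.

* For each coordinate of $t$ and each side, one of the $m$ copies has a face at distance less than $\rho_0(t)/(s\sqrt m)$ from $\Phi(t)$. This has probability $(1-e^{-\lambda\sqrt m\rho_0(t)/s})^{2s}\gtrsim1$, and it implies $\Phi^{-1}(A)\subset Q_0(t)$.
* For $1\le i\le J$, coordinate $p_i(t)$ of the $i$-th encoding is positive throughout $A$. This has probability $1-e^{-\lambda\rho_i(t)/s}\gtrsim d^{-1/2-i/s}$, and it implies $p_i=p_i(t)$ on $\Phi^{-1}(A)$.

On their intersection, $\mu(A)\le\delta_J^s\asymp\Lambda^{-s}d^{-J}$. The expected number of leaves of positive mass is therefore
$$\mathbb E\frac1{\mu(A(X))}\gtrsim\Lambda^sd^J\prod_{i=1}^Jd^{-1/2-i/s}=\Lambda^sd^\gamma.\qquad∎$$

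## D Proof of Theorem 1: number of occupied leaves

Throughout this appendix, $U=n/\Lambda^s$.

### D.1 Upper bound

Let $T\subset S$ with $1\le|T|\le n$. Since $L_\lambda(T)=\sum_{x\in T}1/|T\cap A(x)|$, we have
$$\mathbb E\,L_\lambda(T)=\nu\{A:A\cap T\ne\varnothing\}.$$

**Step 1: increments and their types.** For $\ell\ge0$, choose a $2^{-\ell}/\Lambda$-net $Z_\ell\subset T$ with $|Z_\ell|\le M\Lambda^s2^{s\ell}$. For some large $\ell_*$, we have $Z_{\ell_*}=T$. Put $z_{\ell_*}(x)=x$, and let $z_{\ell-1}(x)$ be the point of $Z_{\ell-1}$ nearest to $z_\ell(x)$, with a fixed rule for ties. Thus $z_\ell(x)$ determines $z_0(x),\dots,z_{\ell-1}(x)$.

Let $\varepsilon_\ell=2^{1-\ell}/(\lambda d)$. The vector of absolute values of $z_\ell(x)-z_{\ell-1}(x)$ has norm at most $\varepsilon_\ell\sqrt d$. Let $\Theta$ be the set of powers of two in $[1,2d)$. Assign each entry of this vector to the smallest $\theta\in\Theta$ for which it is at most $\varepsilon_\ell\sqrt\theta$.

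A *type* is a pair $\tau=(\ell,\theta)$ with $\ell\ge0$ and $\theta\in\Theta$. For $1\le\ell\le\ell_*$, let $v_\tau(x)$ retain the entries of level $\ell$ assigned to $\theta$, with zeros elsewhere. For other $\ell$, let $v_\tau=0$. Then $|x_c-z_0(x)_c|\le\sum_\tau v_{\tau,c}(x)$.

Set $\pi(\tau)=6\cdot2^{-\ell}\theta^{-1/2}$, and note that $\bar\pi=\sum_\tau\pi(\tau)$ is bounded by an absolute constant. We have
$$2\lambda\|v_\tau(x)\|_1\le\pi(\tau),\qquad 2\lambda d\,\varepsilon_\ell\sqrt\theta\le\theta\,\pi(\tau).\tag{5}$$
Only the first bound for $\theta\ge2$ needs comment. In that case the nonzero entries exceed $\varepsilon_\ell\sqrt{\theta/2}$, so $\|v_\tau\|_1\le\varepsilon_\ell^2d/(\varepsilon_\ell\sqrt{\theta/2})$.

**Step 2: expansion over types.** For $z\in Z_0$ and nonnegative functions $f_1,\dots,f_j$ on $T$, let
$$\mathrm{Vol}_z(f_1,\dots,f_j)=\operatorname{vol}\Big(\bigcup_{x:\,z_0(x)=z}\ \prod_{i=1}^j[0,f_i(x)]\Big),$$
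with value $1$ when $j=0$. This quantity is monotone and subadditive in each argument. Indeed, by Fubini's theorem it equals
$$\int_{[0,\infty)^{j-1}}\max\{f_1(x):\ z_0(x)=z,\ f_i(x)\ge y_i\text{ for }i\ge2\}\,dy_2\cdots dy_j,$$
where $\max\varnothing=0$, and the same formula holds for the other arguments.

Apply (3) around each $z\in Z_0$, and expand the product measure according to the set of coordinates with $y_c>0$. Subadditivity then gives
$$\mathbb E\,L_\lambda(T)\le\sum_{j\ge0}\frac1{j!}\sum_{\tau_1,\dots,\tau_j}Q(\tau_1,\dots,\tau_j),$$
where
$$Q(\tau_1,\dots,\tau_j)=(2\lambda)^j\sum_{z\in Z_0}\ \sum_{c_1,\dots,c_j=1}^d\mathrm{Vol}_z(v_{\tau_1,c_1},\dots,v_{\tau_j,c_j}).$$
Allowing repeated coordinates $c_i$ has only increased the sum.

The function $Q$ is symmetric. Sort the types so that $\ell_1\ge\dots\ge\ell_j$, put $\ell_{j+1}=0$, and fix $1\le i\le j+1$. Replace each of the first $i-1$ functions by its constant upper bound $\varepsilon_\ell\sqrt\theta$. The remaining functions, as well as $z_0(x)$, depend on $x$ only through $z_{\ell_i}(x)$. A union bound over this point, followed by (5), yields
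$$Q\le|Z_{\ell_i}|\,\theta_1\cdots\theta_{i-1}\prod_{t=1}^j\pi(\tau_t).$$
A union bound over $x$ itself gives $Q\le n\prod_t\pi(\tau_t)$. Hence
$$Q\le M\Lambda^s\min(U,D)\prod_t\pi(\tau_t),\qquad D=\min_{1\le i\le j+1}2^{s\ell_i}\theta_1\cdots\theta_{i-1},$$
where $D$ is computed after sorting. Since $\min(U,D)=\int_0^U\mathbf 1\{D>u\}\,du$, it remains to prove that
$$\sum_{j\ge0}\frac1{j!}\sum_{\tau_1,\dots,\tau_j}\mathbf 1\{D>u\}\prod_t\pi(\tau_t)\lesssim\psi(u).\tag{6}$$

**Step 3: summation.** Define, with a sum over all sequences of $q$ types, sorted or not,
$$H_q(u)=\sum_{\tau_1,\dots,\tau_q}\ \prod_{i=1}^q\pi(\tau_i)\,\mathbf 1\{2^{s\ell_i}\theta_1\cdots\theta_{i-1}>u\},\qquad H_0=1 .$$
If $j\ge q$, the first $q$ types in sorted order can be located in at most $j!/(j-q)!$ ways. Summing freely over the others bounds the $j$-th term of (6) by $H_q(u)\bar\pi^{j-q}/(j-q)!$. If $j<q$, we pad the sorted list with the type $(0,1)$, whose weight exceeds $1$, and bound the term by $H_q(u)$. So the left side of (6) is at most $(q+e^{\bar\pi})H_q(u)$.

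Below, $q$ is bounded in terms of $s$, so that $H_q\le\bar\pi^q\lesssim1$. Summing over the first type gives, for all $u>0$,
$$H_{q+1}(u)\le12\,u^{-1/s}\sum_{\theta\in\Theta}\theta^{-1/2}H_q(u/\theta).\tag{7}$$
Suppose that $H_q(u)\lesssim\min(1,u^{-\beta})$. Summing geometric series in (7) shows that $H_{q+1}$ satisfies the same bound with exponent $\beta+1/s$ if $\beta<1/2$, and with exponent $1/2+1/s$ if $\beta>1/2$. The case $\beta=1/2$ is avoided by decreasing $\beta$ slightly. Starting from $\beta=0$, we find $q_0=q_0(s)$ such that $H_q\lesssim\psi_0$ for $q_0\le q\le q_0+J$.

Next, if $H_q\lesssim\psi_j$, then (7) and $\max\Theta<2d$ give
$$H_{q+1}(u)\lesssim u^{-1/s}\psi_j(u)\sum_{\theta\in\Theta}\theta^{(j+1)/s}\lesssim\psi_{j+1}(u).$$
Thus $H_{q_0+J}\lesssim\min(1,\psi_0,\dots,\psi_J)=\psi$. This proves (6), and with it the upper bound. ∎

### D.2 A support with small cells at every scale

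Proposition 1 uses only $J$ scales. To capture the logarithm and all sample sizes, we need every dyadic scale at once, still with only $d$ features.

Fix $\lambda_0\ge1$, and set $\Lambda_0=\lambda_0\sqrt d$, $h=1/(4\lambda_0)$ and $\ell_0=\lceil s\log_2\Lambda_0\rceil$. Given a continuous injection $\Phi:\{0,1\}^{\mathbb N}\to[0,1]^{d-1}$, let $\mu$ be the law of
$$\big(\tfrac12+h\xi,\ \Phi(\omega)\big),$$
where the sign $\xi$ and the digits $\omega_1,\omega_2,\dots$ are independent and uniform. Let $S$ be its support. For $x\in S$ and $u>0$, let $C(x,u)$ be the set of points of $S$ that share their first $\ell_0+\lceil\log_2u\rceil_+$ digits with $x$. Then
$$\mu(C(x,u))\le\frac1{u\Lambda_0^s}.\tag{8}$$

**Lemma 3.** *One can choose $\Phi$ so that $S\in\mathcal S_d$ and, for all $x\in S$, $\lambda\ge\lambda_0$ and $0<u\le d^J$,*
$$\mathbb P\big(A(x)\cap S\subset C(x,u)\big)\gtrsim\psi(u).$$

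*Proof.* Let $q=\lfloor s\rfloor+1$, and let $m=2^w$ be the largest power of two with $(q+4)m\le d$. Put $r_\ell=2^{-\ell/s}$. Then $m\asymp d$ and $\lambda_0\sqrt m\,r_{\ell_0}\asymp1$. We take
$$\Phi(\omega)=\kappa\sum_{\ell\ge1}r_\ell\,\big(f^1_\ell(\omega),f^2_\ell(\omega),f^3_\ell(\omega)\big),$$
padded with zeros. Each $f^i_\ell$ will be a nonnegative vector of norm at most $1$ that depends only on $\omega_1,\dots,\omega_\ell$. The constant $\kappa=\kappa(s)$ is chosen so that $\|\Phi\|\le1/4$. In particular, $S$ has diameter at most $1$, and sequences that first differ at digit $\ell$ have images at distance $\lesssim r_\ell$.

Below, $\omega$ is the digit sequence of $x$.

*First group: $q$ blocks of $m$ coordinates.* Let $f^1_\ell$ equal $\omega_\ell/\sqrt m$ on block $\ell\bmod q$, and zero elsewhere. Suppose $\omega'$ first differs from $\omega$ at digit $\ell$. Since $2^{-q/s}<1/2$, we have $r_\ell-\sum_{i\ge1}r_{\ell+iq}\gtrsim r_\ell$. So all coordinates of that block differ by the same amount, of size $\gtrsim r_\ell/\sqrt m$.

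It follows that $\|\Phi(\omega)-\Phi(\omega')\|\asymp r_\ell$. Points in a subset of $S$ of diameter at most $R$ therefore share their first $s\log_2(1/R)-O(1)$ digits. Fixing the sign and $s\log_2(R/r)+O(1)$ more digits gives sets of diameter at most $r$. Hence $S\in\mathcal S_d$ when $M\ge M_0(s)$.

Let $\mathcal E_0$ be the event that, in each block and on each side, some face of $A(x)$ is within $\alpha r_{\ell_0}/\sqrt m$ of $x$. For a small enough $\alpha=\alpha(s)$, it forces all points of $A(x)\cap S$ to share the first $\ell_0$ digits of $x$. Its probability is $(1-e^{-\alpha\lambda\sqrt m\,r_{\ell_0}})^{2q}\gtrsim1$. This settles the case $u\le1$.

*Second group: $m$ coordinates indexed by $\sigma\in\{0,1\}^w$.* For $1\le j\le w$, let $f^2_{\ell_0+j}$ equal $2^{-(w-j)/2}$ on the words $\sigma$ that begin with $\omega_{\ell_0+1}\cdots\omega_{\ell_0+j}$, and zero elsewhere. Let $f^2_\ell=0$ for the other levels.

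At least $2^{w-j-1}$ words have a common prefix of length exactly $j$ with $\omega_{\ell_0+1}\cdots\omega_{\ell_0+w}$. Suppose $\omega'$ agrees with $\omega$ up to digit $\ell_0$ but not up to digit $\ell_0+j$. In each of these coordinates, $\Phi(\omega')$ is then below $\Phi(\omega)$ by at least $\kappa r_{\ell_0+j}2^{-(w-j)/2}$.

Let $\mathcal F_j$ be the event that one of the corresponding lower faces is closer to $x$ than this amount. It excludes all such $\omega'$ from $A(x)$, and
$$\mathbb P(\mathcal F_j)\ge1-\exp\big(-\tfrac12\kappa\lambda r_{\ell_0+j}2^{(w-j)/2}\big)\gtrsim2^{-j/2-j/s}.$$

*Third group: $2m$ coordinates, called colours.* Colour the nonempty binary words in order of increasing length, subject to the following rule. A word of length $\ell$ differs in colour from every other word with length in $(\ell-w,\ell]$ that shares its first $(\ell-w)_+$ letters. There are fewer than $2m$ such words, and the constraint is symmetric between words of equal length, so greedy colouring succeeds. Let $f^3_\ell$ be the basis vector indexed by the colour of $\omega_1\cdots\omega_\ell$.

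Fix $\ell>w$, and let $c$ be this colour. Suppose $\omega'$ agrees with $\omega$ up to digit $\ell-w$ but not up to digit $\ell$. We compare the contributions of the levels to coordinate $c$.

* Levels up to $\ell-w$ contribute equally for $\omega$ and $\omega'$.
* Levels in $(\ell-w,\ell]$ contribute $\kappa r_\ell$ for $\omega$, and nothing for $\omega'$.
* Later levels contribute at most $\kappa r_{\ell+1}/(1-2^{-w/s})$ for $\omega'$, because prefixes of the same colour differ in length by at least $w$.

For $d\ge d_0(s)$, coordinate $c$ of $\Phi(\omega')$ is thus below that of $\Phi(\omega)$ by at least $\alpha' r_\ell$, where $\alpha'=\alpha'(s)>0$. Let $\mathcal G_\ell$ be the event that the lower face in coordinate $c$ is closer to $x$ than $\alpha'r_\ell$. It excludes all such $\omega'$, and
$$\mathbb P(\mathcal G_\ell)=1-e^{-\alpha'\lambda r_\ell}\gtrsim d^{-1/2}2^{-(\ell-\ell_0)/s}.$$

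*Conclusion.* For $1<u\le d^J$, write $\lceil\log_2u\rceil=j+iw$ with $1\le j\le w$. For $d\ge d_0(s)$, we have $0\le i\le J$. On the event
$$\mathcal E_0\cap\mathcal F_j\cap\bigcap_{t=1}^i\mathcal G_{\ell_0+j+tw},$$
the digits are fixed one stretch after another, so $A(x)\cap S\subset C(x,u)$. These events involve independent faces, except that several $\mathcal G$'s may involve the same face, in which case they are nested. The probability of the intersection is therefore at least the product of the probabilities. As $2^w\asymp d$, this product is
$$\gtrsim2^{-j/2}d^{-i/2}\prod_{t=0}^i2^{-(j+tw)/s}\asymp\psi_i(u)\ge\psi(u).\qquad∎$$

### D.3 Lower bound

Apply Lemma 3 with $\lambda_0=\lambda$, and let $T$ consist of $n$ independent draws from $\mu$. By exchangeability and Jensen's inequality,
$$\mathbb E\,L_\lambda(T)\ge\mathbb E\frac{n}{1+n\mu(A(X))}\ge\frac12\,\mathbb E\min\Big(n,\frac1{\mu(A(X))}\Big)=\frac{\Lambda^s}2\int_0^U\mathbb P\Big(\mu(A(X))\le\frac1{u\Lambda^s}\Big)du .$$
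By (8), Lemma 3 and (1), this is $\gtrsim\Lambda^s\Gamma(\min(U,d^J))\asymp\Lambda^s\Gamma(U)$. Some realization of $T$ does at least as well as the average. ∎

## E Proof of Theorems 2 and 3: exact rates

Let $A_t$ be the cell of $X$ in tree $t$, and let $N_t$ be the number of sample points in it. Define a probability vector $w^t$ by
$$w^t_0=\mathbf 1\{N_t=0\},\qquad w^t_i=\frac{\mathbf 1\{X_i\in A_t\}}{\max(N_t,1)}\quad(1\le i\le n).$$
Let $W=K^{-1}\sum_tw^t$. Then $\hat\eta(X)=\sum_{i\ge1}W_iY_i$.

### E.1 Upper bound

Write
$$\hat\eta(X)-\eta(X)=\sum_{i\ge1}W_i(Y_i-\eta(X_i))-W_0\,\eta(X)+\sum_{i\ge1}W_i(\eta(X_i)-\eta(X)).$$
The first two terms have second moments at most $\mathbb E\|W\|^2$. By Jensen's inequality and Lemma 1, the third has second moment $\lesssim\lambda^{-2}$. Moreover,
$$\mathbb E\|W\|^2\le\frac1K\,\mathbb E\|w^1\|^2+\mathbb E\big[\|w^1\|\,\|w^2\|\big],\qquad\|w^t\|^2\le\frac2{1+N_t},$$
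where $w^1,w^2$ come from two independent trees. By exchangeability and Theorem 1,
$$\mathbb E\frac1{1+N_1}=\frac{\mathbb E\,L_\lambda(\{X,X_1,\dots,X_n\})}{n+1}\lesssim\frac{\Lambda^s}n\,\Gamma(n/\Lambda^s).$$

Given $X$ and the trees, $N_t$ is binomial, so $1/(1+N_t)$ has conditional mean at most $1/(n\mu(A_t))$. The conditional Cauchy–Schwarz inequality, the independence of the trees and Lemma 2 give
$$\mathbb E\big[\|w^1\|\,\|w^2\|\big]\le\frac2n\,\mathbb E\big[\mu(A_1)^{-1/2}\mu(A_2)^{-1/2}\big]\lesssim\frac{\Lambda^s}n .$$
Since the risk is also at most $1$, it is $\lesssim\lambda^{-2}+V(\lambda)$.

### E.2 Lower bound

Take the measure $\mu$ of Lemma 3 and $\eta(x)=x_1$. On $S$ we have $\eta=\frac12+h\xi$, where $\xi(x)$ is the sign of $x_1-\frac12$. The reflection $x_1\mapsto1-x_1$ preserves $\mu$ and the law of the trees, and it changes the sign of $\xi$.

**The case $\lambda\le\lambda_0$.** Given $X$ and its cell $A$, the mean prediction of one tree is $p(A)(\frac12+h\bar\xi(A))$. Here $p(A)=1-(1-\mu(A))^n$, and $\bar\xi(A)$ is the $\mu$-average of $\xi$ on $A$. By reflection, $\mathbb E[\xi(X)p(A)]=0$.

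Since $\mu$ is a product measure, $\bar\xi(A)=0$ whenever the first side of $A$ contains both $\frac12\pm h$. This condition fails with probability at most $2\lambda h\le\frac12$. Thus $\mathbb E[\xi(X)\hat\eta(X)]\le h/2$, whereas $\mathbb E[\xi(X)\eta(X)]=h$. By the Cauchy–Schwarz inequality, the risk is at least $h^2/4=1/(64\lambda_0^2)$.

**The case $\lambda\ge\lambda_0$.** Write
$$\hat\eta(X)-\eta(X)=\sum_{i\ge1}W_i(Y_i-\eta(X_i))-\frac{W_0}2+h\Big(\sum_{i\ge1}W_i\xi(X_i)-\xi(X)\Big).$$
The first term is centered given the features and the trees. The last two are orthogonal, by reflection of the features and the trees together. Each label has conditional variance $\frac14-h^2\ge\frac3{16}$. Hence the risk is at least $\frac3{16}\mathbb E\|W\|^2$.

Order the sample points by decreasing length of their common digit prefix with $X$. Let $B_j$ be the sum of $W_0$ and the weights of the first $j-1$ points, with $B_j=1$ for $j>n$. Hardy's inequality [14, Theorem 326] states that $\sum_j((a_1+\dots+a_j)/j)^2\le4\sum_ja_j^2$ for nonnegative $a_j$. It gives
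$$4\|W\|^2\ge\sum_{j\ge1}B_j^2/j^2 .$$

Let $U=n/\Lambda_0^s$ and $u_j=2U/j$, and condition on $X$. By (8) and Markov's inequality, $C(X,u_j)$ contains at most $j-1$ sample points with probability at least $\frac12$. On that event $B_j\ge F_j$, where $F_j$ is the fraction of trees with $A_t\cap S\subset C(X,u_j)$.

The variable $KF_j$ is independent of the sample and binomial with some parameter $p$. Therefore
$$\mathbb E[F_j^2\mid X]=p^2+p(1-p)/K\ge\max(p^2,p/K).$$
By Lemma 3, $p\gtrsim\psi(u_j)$ whenever $u_j\le d^J$. Let $u_*$ be the largest such $u_j$. Since $u_j/u_{j+1}\le2$ and $u_j-u_{j+1}\le2U/j^2$, we obtain $u_*\ge\min(2U,d^J/2)$ and
$$\mathbb E\|W\|^2\gtrsim\sum_{j:\,u_j\le d^J}\frac1{j^2}\Big(\psi(u_j)^2+\frac{\psi(u_j)}K\Big)\gtrsim\frac1U\int_0^{u_*}\Big(\psi^2+\frac\psi K\Big).$$
If $U<1$, the right side is $\gtrsim1$. If $U\ge1$, then (1) and the concavity of $\Gamma$ show that it is $\gtrsim(1+\Gamma(U)/K)/U$. In both cases it is $\gtrsim V(\lambda_0)$.

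This proves (2). Taking $\lambda_0=\lambda$ completes the proof of Theorem 2. ∎

### E.3 Optimizing the lifetime

Suppose that $\lambda_0\ge1$ satisfies $\lambda_0^{-2}\asymp V(\lambda_0)$. Then Theorem 2 gives
$$\lambda_0^{-2}\lesssim\sup_P\inf_\lambda R_{n,\lambda,K}(P)\le\inf_\lambda\sup_PR_{n,\lambda,K}(P)\lesssim\lambda_0^{-2}.$$
Such a $\lambda_0$ exists by continuity, since $V(1)\le1$ and $V(\lambda)=1$ for large $\lambda$. This proves the first assertion of Theorem 3.

Now let $n\ge d^{s(s+4)/4}$. Put $G=1+\Gamma_\infty/K$, and define $\lambda_0$ by $\lambda_0^{s+2}=n/(d^{s/2}G)$. By (1), $G\lesssim d^J\le d^{s/2}$. Hence $\lambda_0^{s+2}\gtrsim d^{s^2/4}$, and $\lambda_0\ge1$ for $d\ge d_0(s)$. Furthermore,
$$\frac n{\Lambda_0^s}=\lambda_0^2G\ge\Big(\frac n{d^{s/2}}\Big)^{2/(s+2)}\ge d^{s/2}\ge d^J .$$
By (1) again, $\Gamma(n/\Lambda_0^s)\asymp\Gamma_\infty$, so that $V(\lambda_0)\asymp\lambda_0^{-2}$. This is the rate stated in Theorem 3. ∎
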